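\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[boxruled,vlined,linesnumbered]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\Lap}{\mathrm{Lap}}
\newcommand{\Grad}{\mathrm{Grad}_T}
\newcommand{\Risk}{\mathrm{Risk}_T}
\newcommand{\norm}[1]{\lVert#1\rVert_2}
\newcommand{\norminf}[1]{\lVert#1\rVert_\infty}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Private Learning with Sparse Gradients: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The error of differentially private training usually grows polynomially with the number of parameters, which is a serious obstacle for models with wide embedding layers. Zhang, Mironov and Hejazinia showed that the growth is only logarithmic when gradients are sparse, for both convex and non-convex empirical risk minimization (ERM).

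We give a short, self-contained proof of their theorem. Smoothness is applied only to the noiseless gradient step, and the noise is handled by Lipschitz continuity. Since sparse gradients make the loss Lipschitz in the $\ell_\infty$ norm, ordinary gradient descent with Gaussian noise already attains their bounds, with no private selection or subsampling. We also prove the bounds for their original algorithm, and remove the assumption that its iterates stay bounded.
\end{abstract}

\section{Introduction}

A trained model can reveal the records it was trained on. Differential privacy (DP)~\cite{DworkMNS06} limits this leakage, typically by adding noise to every parameter during training. The resulting loss of accuracy is usually studied through empirical risk minimization.

\paragraph{ERM:} For records $D=(d_1,\dots,d_n)$ and a per-record loss $\ell$, find $w\in\RR^p$ that approximately minimizes
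\[
L(w;D)=\frac1n\sum_{j=1}^n \ell(w;d_j).
\]

The general error bounds for DP ERM are polynomial in $p$~\cite{BassilyST14}. Motivated by embedding layers, Zhang, Mironov and Hejazinia~\cite{ZMH21} consider datasets that split into $m$ blocks, each with a sparse gradient. Their main theorem bounds the squared gradient norm, and for convex losses the excess risk, at the rate $\eps^{-1}(m/n+1/\sqrt n)$, with $p$ appearing only in logarithms.

The obstacle they face is that the usual analysis of noisy gradient descent expands a quadratic in the whole noisy step. It therefore pays for the squared Euclidean norm of the noise, which is proportional to $p$. They avoid this cost by making the noise sparse. Doing so brings in the sparse vector technique, amplification by sampling, strong composition, and two convergence bounds for biased stochastic gradient descent (SGD).

This leads us to ask: \textbf{how much of this machinery does the theorem need?}

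Very little of it is needed, because the noise never has to enter the quadratic. Our contributions are the following.
\begin{enumerate}
\item We prove a descent lemma in which arbitrary noise is charged linearly, through either its $\ell_2$ norm or its $\ell_\infty$ norm. The proof telescopes a single inequality (Section~\ref{sec:lip}).
\item We deduce that plain noisy gradient descent is private and attains both bounds of~\cite{ZMH21}, even without the term $m/n$ (Section~\ref{sec:gauss}).
\item We prove Theorem~2 of~\cite{ZMH21} for the algorithm it is stated for, with the original thresholds and noise scales (Section~\ref{sec:svt}).
\end{enumerate}
Sections~\ref{sec:gauss} and~\ref{sec:svt} are independent of each other. Neither quotes a lemma of~\cite{ZMH21}, or any other privacy, accuracy or convergence theorem.

\section{Related work}

\subsection{DP ERM with sparse gradients}
The utility proof in~\cite{ZMH21} quotes the accuracy guarantee of the sparse vector technique~\cite{DworkR14} and a non-convex bound for biased SGD~\cite{AgarwalSYKM18}. It derives a convex counterpart in an appendix and then treats two ranges of $m$.

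The closest later work is by Ghazi et al.~\cite{GhaziGKKM24}, who assume that individual gradients are sparse and design different algorithms. Their non-convex result combines a sparse mean estimator, bias reduction with random batch sizes, fully adaptive composition, and randomly stopped SGD. For convex losses they also obtain the nearly optimal rate $(n\eps)^{-1/2}$ by perturbing a regularized minimizer and projecting in $\ell_\infty$.

Pairing an $\ell_1$ bound on gradients with an $\ell_\infty$ bound on noise is an idea of that paper. It appears in their output perturbation and in their use of the projection mechanism~\cite{NikolovTZ13}. What we add is to apply the pairing to the loss at each step of gradient descent, so that the noisy gradient needs no correction and has no bias. To our knowledge, it has not been observed that the unmodified algorithm suffices for sparse gradients.

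\subsection{DP gradient descent}
Noisy gradient descent is a standard algorithm~\cite{BassilyST14,AbadiCGMMTZ16}, and our privacy proof is the usual moment calculation~\cite{AbadiCGMMTZ16,BunS16}. Isotropic noise is known to be harmless in some unconstrained problems, such as generalized linear models~\cite{JainT14,SongSTT21} and convex losses whose gradients lie near a fixed low-dimensional subspace~\cite{LiLHIKLT22}. Those results do not cover the present setting, where the support of a gradient may change with $w$.

\subsection{Inexact gradient methods}
We borrow three familiar devices. Telescoping a descent inequality is the standard route to stationarity~\cite{GhadimiL13}. The moving comparator in Section~\ref{sec:gauss} is a form of perturbed iterate analysis~\cite{ManiaPPRRJ17}, which was applied to privacy noise in~\cite{KoloskovaMCRM23}. The self-bounding estimate for the distance to the optimum in Section~\ref{sec:svt} follows Schmidt et al.~\cite{SchmidtLB11}.

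\section{Preliminaries}

\subsection{Privacy preliminaries}
Two datasets of size $n$ are \emph{neighbors} if one is obtained from the other by replacing a record.

\begin{definition}[Differential privacy~\cite{DworkMNS06,DworkR14}]
An algorithm $\mathcal A$ is $(\eps,\delta)$-DP if
$\Pr[\mathcal A(D)\in S]\le e^\eps\Pr[\mathcal A(D')\in S]+\delta$
for all neighbors $D,D'$ and all events $S$.
\end{definition}

We write $\Lap(\tau)$ for $\tau\zeta$, where $\zeta$ is a standard Laplace variable, so that $\Pr[|\zeta|\ge x]=e^{-x}$. A Gaussian vector $\xi\sim N(0,\sigma^2I_p)$ satisfies
\begin{equation}\label{eq:max}
\E\norminf{\xi}\le\sigma\sqrt{2\log(2p)}.
\end{equation}
Indeed, Jensen's inequality gives $e^{\lambda\E\norminf{\xi}}\le\sum_i\E(e^{\lambda\xi_i}+e^{-\lambda\xi_i})=2p\,e^{\lambda^2\sigma^2/2}$, and we take $\lambda=\sqrt{2\log(2p)}/\sigma$.

\subsection{ERM preliminaries}

\begin{definition}
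A function $f\colon\RR^p\to\RR$ is \emph{$K$-smooth} if $|f(w+v)-f(w)-\langle\nabla f(w),v\rangle|\le K\norm{v}^2$ for all $w,v$.
\end{definition}

Throughout, we make the assumptions of~\cite{ZMH21}.
\begin{itemize}
\item[(A1)] Every $\ell(\cdot\,;d)$ is $K$-smooth, with $\norm{\nabla\ell(w;d)}\le G$ and $\norminf{\nabla\ell(w;d)}\le c_2$ for all $w$.
\item[(A2)] $D$ is partitioned into blocks $D_1,\dots,D_m$ of size $n/m$. For all $w$ and $k$, the \emph{block gradient} $\frac mn\sum_{d\in D_k}\nabla\ell(w;d)$ has at most $c_1$ non-zero coordinates.
\end{itemize}
Write $L(w)=L(w;D)$ and let $w^*$ minimize $L$. For iterates started at a fixed point $w_0$, put
\[
\Grad=\E\Big[\frac1T\sum_{t=1}^T\norm{\nabla L(w_t)}^2\Big],
\qquad
\Risk=\E\Big[\frac1T\sum_{t=1}^T\big(L(w_t)-L(w^*)\big)\Big].
\]

\paragraph{The bounds to be proved.} Theorem~2 of~\cite{ZMH21} takes $T=\max(m^2/100,n)$, which we round up, and makes two assertions about Algorithm~\ref{alg:svt} below. If $L(w_0)-L(w^*)\le D_L$, then
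\begin{equation}\label{eq:goal1}
\Grad=\Ot\bigg(\frac{G\big(c_1c_2+\sqrt{KD_L}\big)}{\eps}\Big(\frac mn+\frac1{\sqrt n}\Big)\bigg).
\end{equation}
If the losses are convex and $\norm{w_t-w^*}\le D_w$ for all $t$, then
\begin{equation}\label{eq:goal2}
\Risk=\Ot\bigg(\frac{D_w(G+c_1c_2)}{\eps}\Big(\frac mn+\frac1{\sqrt n}\Big)\bigg).
\end{equation}
Here $\Ot$ hides factors polylogarithmic in $p,n,c_1$ and $1/\delta$, where $0<\delta<1$.

We keep three conventions that are implicit in~\cite{ZMH21}. The domain is $\RR^p$, since their algorithm never projects. The learning rate is chosen in the proof, separately for each assertion. Finally $0<\eps\le1$, which is what lets the non-private error be absorbed into terms proportional to $1/\eps$.

We state our bounds in terms of $\rho=\sqrt T/(n\eps)$. The above choice of $T$ satisfies $n\le T\le n+m^2$, and for every $T$ in this range
\begin{equation}\label{eq:rho}
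\frac1{\sqrt T}\le\frac1{\sqrt{n\eps}}\le\rho\le\frac1\eps\Big(\frac mn+\frac1{\sqrt n}\Big).
\end{equation}

\section{Simplifying DP ERM by Lipschitz continuity}

Section~\ref{sec:lip} contains the main idea. Section~\ref{sec:gauss} applies it to noisy gradient descent, and Section~\ref{sec:svt} to the algorithm of~\cite{ZMH21}.

\subsection{Sparse gradients lead to a Lipschitz loss}\label{sec:lip}

Define the \emph{cost} of a vector $v$ as $\nu(v)=\min\{G\norm{v},\ c_1c_2\norminf{v}\}$.

\begin{lemma}\label{lem:lip}
For all $w$ and $v$, we have $L(w+v)\le L(w)+\nu(v)$.
\end{lemma}
\begin{proof}
Each block gradient has $\ell_2$ norm at most $G$ and $\ell_1$ norm at most $c_1c_2$. So does their average $\nabla L$. Apply the mean value theorem and H\"older's inequality.
\end{proof}

In the next lemma the errors $e_t$ may be dense, biased, and dependent on everything else.

\begin{lemma}\label{lem:descent}
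Let $w_{t+1}=w_t-\eta(g_t+e_t)$ for $0\le t\le T$, where $\E[g_t\mid w_t]=\nabla L(w_t)$, $\norm{g_t}\le G$ and $\E\,\nu(e_t)\le b$. If $L(w_0)-L(w^*)\le D_L$ and $\eta=G^{-1}\sqrt{D_L/(KT)}$, then
\[
\Grad\le3G\sqrt{KD_L/T}+2b.
\]
\end{lemma}
\begin{proof}
First remove the error with Lemma~\ref{lem:lip}, and then use smoothness:
\begin{equation}\label{eq:step}
\begin{aligned}
L(w_{t+1})&\le L(w_t-\eta g_t)+\eta\,\nu(e_t)\\
&\le L(w_t)-\eta\langle\nabla L(w_t),g_t\rangle+K\eta^2\norm{g_t}^2+\eta\,\nu(e_t).
\end{aligned}
\end{equation}
Take expectations and sum over the $T+1\le2T$ steps. Since $L(w_{T+1})\ge L(w^*)$, we get $\eta T\,\Grad\le D_L+2T(K\eta^2G^2+\eta b)$. Divide by $\eta T$.
\end{proof}

\subsection{Private ERM without selection}\label{sec:gauss}

By~\eqref{eq:max}, the cost of dense Gaussian noise grows only as $\sqrt{\log p}$. We can therefore run the textbook algorithm.

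\medskip
\begin{algorithm}[H]
\DontPrintSemicolon
\KwIn{dataset $D$; public parameters $w_0,\eta,T,G,\eps,\delta$}
Let $\sigma=2G\rho\sqrt{\eps+2\log(1/\delta)}$\;
\For{$t=0$ \KwTo $T$}{
Let $g_t=\nabla L(w_t;D)$ and draw $e_t\sim N(0,\sigma^2I_p)$\;
$w_{t+1}=w_t-\eta(g_t+e_t)$\;
}
\KwOut{$w_1,\dots,w_T$}
\caption{Noisy gradient descent}\label{alg:gd}
\end{algorithm}

\begin{theorem}[Privacy]\label{thm:privacy}
Algorithm~\ref{alg:gd} is $(\eps,\delta)$-DP, whether or not the data satisfy \textup{(A2)}.
\end{theorem}
\begin{proof}
The output is a function of the transcript $(g_t+e_t)_{t<T}$. Run the algorithm on $D$, fix a neighbor $D'$, and let $h_t=\nabla L(w_t;D)-\nabla L(w_t;D')$, so that $\norm{h_t}\le2G/n$. The log-ratio of the densities of the transcript under $D$ and $D'$ is
\[
Z=\sum_{t<T}\frac{\norm{e_t+h_t}^2-\norm{e_t}^2}{2\sigma^2}.
\]
Given the past, the $t$-th term is Gaussian with mean $\mu_t=\norm{h_t}^2/(2\sigma^2)$ and variance $2\mu_t$, so its moment generating function is $e^{\lambda(\lambda+1)\mu_t}$. For $\lambda=2\log(1/\delta)/\eps$, the choice of $\sigma$ gives $(\lambda+1)\mu_t\le\eps/(2T)$. Hence $\E e^{\lambda Z}\le e^{\lambda\eps/2}$, and Markov's inequality gives $\Pr[Z>\eps]\le e^{-\lambda\eps/2}=\delta$. Outside this event the ratio of the densities is at most $e^\eps$.
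\end{proof}

\begin{theorem}[Utility]\label{thm:gd}
Let $\kappa=\sqrt{8(\eps+2\log(1/\delta))\log(2p)}$. For every $T\ge1$, Algorithm~\ref{alg:gd} with a suitable $\eta$ satisfies the following.
\begin{enumerate}
\item If $L(w_0)-L(w^*)\le D_L$, then $\Grad\le3G\sqrt{KD_L/T}+2\kappa Gc_1c_2\rho$.
\item If $L$ is convex and $\norm{w_0-w^*}\le D_w$, then $\displaystyle\Risk\le D_w\sqrt{\frac{2G^2}{T}+\frac{2\kappa Gc_1c_2}{n\eps}}$.
\end{enumerate}
In particular, \eqref{eq:goal1} and~\eqref{eq:goal2} hold. For $T=n$ they hold without the term $m/n$.
\end{theorem}
\begin{proof}
By~\eqref{eq:max}, $\E\,\nu(e_t)\le b$ for $b=c_1c_2\sigma\sqrt{2\log(2p)}=\kappa Gc_1c_2\rho$. The first part is now Lemma~\ref{lem:descent}.

For the second part, give the comparator the same noise as the iterate: let $v_t=w^*-\eta\sum_{j<t}e_j$. The noise cancels in the difference, so $w_{t+1}-v_{t+1}=w_t-v_t-\eta g_t$. Squaring and using convexity,
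\[
\norm{w_{t+1}-v_{t+1}}^2\le\norm{w_t-v_t}^2-2\eta\big(L(w_t)-L(v_t)\big)+\eta^2G^2.
\]
Sum over $0\le t\le T$ and discard the term $L(w_0)-L(v_0)\ge0$ to obtain
\[
\frac1T\sum_{t=1}^T\big(L(w_t)-L(v_t)\big)\le\frac{D_w^2}{2\eta T}+\eta G^2.
\]
Since $v_t-w^*\sim N(0,t\eta^2\sigma^2I_p)$, Lemma~\ref{lem:lip} and~\eqref{eq:max} give $\E L(v_t)-L(w^*)\le\eta b\sqrt T$ for $t\le T$. Thus $\Risk\le D_w^2/(2\eta T)+\eta H$ with $H=G^2+b\sqrt T$. Taking $\eta=D_w/\sqrt{2TH}$ gives $D_w\sqrt{2H/T}$, which is the stated bound.

The last two claims follow from~\eqref{eq:rho}, the inequality $\sqrt{Gc_1c_2}\le G+c_1c_2$, and the value $\rho=1/(\eps\sqrt n)$ at $T=n$.
\end{proof}

\paragraph{Remark I:} Fewer steps give a faster non-convex rate. With $g_t=\nabla L(w_t)$ and $\eta=1/(2K)$, summing~\eqref{eq:step} gives $\Grad\le4KD_L/T+4A\sqrt T$, where $A=\kappa Gc_1c_2/(n\eps)$. For $T=\lceil(KD_L/A)^{2/3}\rceil$ this is at most $8(KD_L)^{1/3}A^{2/3}+4A$.

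Sparsity was used only to bound $\lVert\nabla L\rVert_1$. If individual gradients are $s$-sparse, as in~\cite{GhaziGKKM24}, we may therefore replace $c_1c_2$ by $G\sqrt s$. For fixed $G,K,D_L$ and $n\eps\ge\sqrt s$, a uniformly random iterate then has expected gradient norm $\Ot\big((\sqrt s/(n\eps))^{1/3}\big)$. The nearly dimension-independent bound of~\cite{GhaziGKKM24} has exponent $1/4$.

\paragraph{Remark II:} Algorithm~\ref{alg:gd} reads the whole dataset and changes every coordinate at each step. Its iterates have small loss, but may be far from $w^*$ in $\ell_2$. Sampling and selection remain useful when cheap, sparse updates are wanted.

\subsection{Private ERM with selection}\label{sec:svt}

We now turn to the algorithm of~\cite{ZMH21}. It sets $\eps'=\eps m/\big(2\sqrt{2T\log(2/\delta)}\big)$ and $\delta'=\delta m/(2T)$. With $\Lambda=\log(4c_1np)$, its noise scale and threshold are
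\begin{align*}
\tau&=\frac{2c_2m\sqrt{32c_1\log(2/\delta')}}{0.95\,n\eps'}
=\frac{32}{0.95}\,c_2\rho\sqrt{c_1\log(2/\delta)\log(2/\delta')},\\
\alpha&=\frac{40c_2m\Lambda\sqrt{c_1\log(2/\delta')}}{n\eps'}=\frac{19}{\sqrt{32}}\,\tau\Lambda.
\end{align*}
Thus $3\tau\Lambda\le\alpha\le4\tau\Lambda$, and $\tau\ge c_2/\sqrt n$ when $T\ge n$. Algorithm~\ref{alg:svt} restates the method with its subroutine written out.\footnote{The pseudocode of~\cite{ZMH21} prints the stopping test after the scan. We place it inside the scan, since their text specifies at most $c_1$ released coordinates.} Its privacy is a separate statement, \cite[Theorem~1]{ZMH21}, which we neither use nor reprove.

\medskip
\begin{algorithm}[H]
\DontPrintSemicolon
\KwIn{blocks $D_1,\dots,D_m$; parameters $w_0,\eta,T,c_1,\tau,\alpha$}
\For{$t=0$ \KwTo $T$}{
Let $g_t$ be the block gradient at $w_t$ of a uniformly random block\;
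Let $\Delta_t=0$ and $\hat\alpha=\alpha+\Lap(\tau)$\;
\For{$i=1$ \KwTo $p$, stopping once $c_1$ coordinates have been released,}{
\If{$|g_{t,i}|+\Lap(2\tau)\ge\hat\alpha$}{
Release $\Delta_{t,i}=g_{t,i}+\Lap(38\tau)$ and redraw $\hat\alpha=\alpha+\Lap(\tau)$\;
}
}
$w_{t+1}=w_t-\eta\Delta_t$\;
}
\KwOut{$w_T$}
\caption{SGD with the sparse vector technique \cite[Algorithms 1 and 2]{ZMH21}}\label{alg:svt}
\end{algorithm}

\begin{theorem}[Utility]\label{thm:svt}
Let $T\ge n$ and $B=100\sqrt{2c_1}\,\tau\Lambda$. Algorithm~\ref{alg:svt} with a suitable $\eta$ satisfies the following.
\begin{enumerate}
\item If $L(w_0)-L(w^*)\le D_L$, then $\Grad\le3G\sqrt{KD_L/T}+2GB$.
\item If $L$ is convex and $\norm{w_0-w^*}\le D_w$, then $\Risk\le12D_w\big(G/\sqrt T+B\big)$.
\end{enumerate}
For $T\le n+m^2$ we have $B=\Ot(c_1c_2\rho)$, so by~\eqref{eq:rho} these bounds imply~\eqref{eq:goal1} and~\eqref{eq:goal2}, that is, Theorem~2 of~\cite{ZMH21}.
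\end{theorem}
\begin{proof}
Let $e_t=\Delta_t-g_t$. We first show that $\E\norm{e_t}^2\le B^2$, by the usual union bound for this technique (cf.~\cite{DworkR14}). One scan uses at most $3p$ standard Laplace variables. Draw them in advance and let $M$ be their largest absolute value, so that
\[
\Pr[M\ge\Lambda+x]\le3p\,e^{-\Lambda-x}\le e^{-x}/n\qquad(x\ge0).
\]
A released coordinate has error at most $38\tau M$, and a rejected one at most $\alpha+3\tau M$. A coordinate that the scan never reaches has error at most $c_2$. If $M<\Lambda$, this last error is zero: no zero coordinate passes the test because $\alpha\ge3\tau\Lambda$, so the scan can stop early only after releasing the whole support of $g_t$. Hence
\[
\norminf{e_t}\le\alpha+38\tau M+c_2\mathbf 1\{M\ge\Lambda\}.
\]
The tail bound gives $\E(M-\Lambda)_+^2\le2$, so the right side has root mean square at most $4\tau\Lambda+38\tau(\Lambda+\sqrt2)+c_2/\sqrt n\le100\tau\Lambda$. As $e_t$ has at most $2c_1$ non-zero coordinates, $\E\norm{e_t}^2\le B^2$.

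The first part is now Lemma~\ref{lem:descent} with $b=GB$.

For the second part, take $\eta=D_w/(G\sqrt T+TB)$ and let $r_t=(\E\norm{w_t-w^*}^2)^{1/2}$, which is finite. We again keep the error apart from the gradient step, by writing
\[
(w_{t+1}-w^*)+\eta e_t=(w_t-w^*)-\eta g_t.
\]
Square both sides, drop $\eta^2\norm{e_t}^2$, and take expectations. Cauchy--Schwarz on the left and convexity on the right give
\[
r_{t+1}^2-2\eta Br_{t+1}\le r_t^2-2\eta\,\E[L(w_t)-L(w^*)]+\eta^2G^2.
\]
Let $r=\max_{0\le t\le T+1}r_t$. Summing, we find that for every $0\le k\le T+1$,
\[
r_k^2+2\eta\sum_{t<k}\E[L(w_t)-L(w^*)]\le D_w^2+2T(\eta^2G^2+2\eta Br)\le3D_w^2+4D_wr.
\]
All terms on the left are non-negative. Therefore $r^2\le3D_w^2+4D_wr$, which forces $r\le5D_w$. The case $k=T+1$ then gives $2\eta T\,\Risk\le23D_w^2$, and substituting $\eta$ finishes the proof.
\end{proof}

\paragraph{Remark III:} Theorem~\ref{thm:svt} is slightly stronger than the original in two ways. It restricts only the starting point, whereas~\cite{ZMH21} assume that every iterate lies within $D_w$ of $w^*$, which unbounded Laplace noise does not guarantee. It also has no terms $KD_L/T$ or $KD_w^2/T$, which arise in their proof and are absorbed there into the $\Ot$ notation.

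\end{document}
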